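# On Continuous Approximations of the Least Median Square Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least median of squares (LMS) hyperplane bisects the shortest slab containing $k$ of $n$ given points in $\mathbb R^d$, and it can jump when the points move. We ask how well it can be approximated by an estimator that depends continuously on the data. Let $d\ge2$, $k>2d^2+3d$ and $m=n-k$, and consider data sets with no $k$ points on a common hyperplane. Allowing a slab $C$ times taller than optimal, we determine how many points a continuous estimator must be permitted to miss, up to an additive $2d^2+3d$. If $m<n/(d+1)$, the answer is $(d+1)m$ for $1<C<2$, and $dm$ for $C>2$. If $m\ge n/(d+1)$, which includes the median, the answer is $n$ for every $C$. The upper bounds are attained by the centroid of the nearly optimal hyperplanes. The lower bounds are topological and unconditional. We also give weaker lower bounds for estimators that are continuous only in the responses, and bounds on the length of a list of continuous estimators that always includes a good approximation.

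**Keywords:** LMS regression, robust statistics, stability, approximation, lower bounds

## 1. INTRODUCTION

A robust estimator should withstand large changes to a few observations. One would also like it to withstand small changes to all of them. Rousseeuw's least median of squares (LMS) estimator [13] has the first property but not the second: Hettmansperger and Sheather [10] exhibited data on which a slight change to one observation produces a very different fit.

Given a set $P$ of $n$ points in $\mathbb R^d$ and an integer $k$, let $\mathrm{ht}(P,k)$ be the least vertical height of a slab containing $k$ of the points. The hyperplane bisecting such a slab is the *least quantile of squares* estimator, and LMS is the case $k\approx n/2$. We write $m=n-k$ for the number of outliers. Erickson, Har-Peled and Mount [8] compute this estimator in $O(n^d\log n)$ time, give a faster algorithm that approximates the height, and prove conditional lower bounds for both tasks.

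The estimator jumps when two distant slabs exchange the lead. An approximation has room to travel from one to the other, especially if it may miss some extra points on the way. This suggests the following question. *How much must be given up, in height and in outliers, to make the LMS hyperplane a continuous function of the data?*

Call an estimator a *$(C,m')$-approximation* if the slab of height $C\cdot\mathrm{ht}(P,k)$ centered on its hyperplane always contains all but $m'$ points. We impose this requirement, and continuity, only on data sets with no $k$ points on a common hyperplane. In one dimension, with $k>n/2$, the sample median is a continuous $(2,m)$-approximation. Regression behaves differently.

**Theorem 1.1** *Let $d\ge2$, $\beta=2d^2+3d$ and $\beta<k\le n$. The smallest $m'$ for which a continuous $(C,m')$-approximation exists lies between $M-\beta$ and $M$, where*

$$M=\begin{cases}(d+1)m&\text{if } m<n/(d+1)\text{ and }1<C<2,\\ dm&\text{if } m<n/(d+1)\text{ and } C>2,\\ n&\text{if } m\ge n/(d+1)\text{ and } C\ge1.\end{cases}$$

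Thus, for $C>2$, the fraction of the data that a continuous estimator can guarantee to fit drops abruptly from $1/(d+1)$ to zero when $m/n$ reaches $1/(d+1)$. At the median, no continuous estimator can guarantee more than $\beta$ points, however large $C$ is. This applies, for example, to every neural network with continuous activations, and to any fixed number of reweighted least squares steps with continuous positive weights.

The closest earlier work we know concerns singularities and kinetic stability. Ellis [6] studied the set of data at which LMS is unstable, and used algebraic topology to show that broad classes of plane-fitting procedures have singularities [7]. Durocher and Kirkpatrick [4] studied the trade-off between stability and approximation for the Euclidean center. Meulemans, Verbeek and Wulms [12] showed that the *narrowest* strip around a planar set has no continuous approximation, even without outliers. As far as we know, the trade-off between continuity and outliers for the shortest slab has not been considered.

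Our question also differs from that of the breakdown value, where the error bound may depend on the explanatory variables. Siegel's repeated median [15] has high breakdown value and is continuous in the responses, and Davies [3] constructed a high-breakdown functional that is Lipschitz at normal models. We require one factor $C$ for all data sets, and our hard instances, like those of [8], are nearly degenerate. The constant $1/(d+1)$ is familiar from center points and regression depth [2].

In Section 3, we prove the upper bounds of Theorem 1.1 with a single equivariant estimator, computable within the time bound of [8]. In Section 4, we consider lists of continuous estimators, of which only one needs to be good on each input. The length of such a list is a form of Smale's topological complexity [16]. For the median, with $d$ and $C>1$ fixed, $O(n)$ estimators suffice with no extra outliers, and a constant number suffice with $\varepsilon n$ extra outliers.

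In Section 5, we prove the lower bounds of Theorem 1.1 and show that the $O(n)$ bound for lists is tight. We also show that for large $m$, an estimator that is continuous only in the responses must still lose a factor $\Omega(\log d)$ in the number of outliers, or else miss nearly every point.

## 2. NOTATION AND TERMINOLOGY

A data set is a tuple $P=(p_1,\dots,p_n)$ of points in $\mathbb R^d$, with repetitions allowed. The last coordinate of a point is its *response*, and the corresponding direction $e_d$ is *vertical*. The other coordinates of the points form the *design*. We assume $d\ge2$ and $d<k\le n$, and we treat $d$ as a constant in running times and list lengths.

We identify a non-vertical hyperplane with its parameter vector $\theta\in\mathbb R^d$. The *residual* of a point $x$ is

$$f_\theta(x)=x_d-\theta_1x_1-\dots-\theta_{d-1}x_{d-1}-\theta_d .$$

It is affine in $x$ and affine in $\theta$. Let $\mathrm{ht}(P,k;\theta)$ be twice the $k$th smallest of the numbers $|f_\theta(p_i)|$, so that $\mathrm{ht}(P,k)=\inf_\theta\mathrm{ht}(P,k;\theta)$. Let

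$$G(P,t)=\{\theta:\mathrm{ht}(P,k;\theta)\le t\}.$$

Let $\Omega_k$ be the open dense set of data sets with no $k$ points on a common hyperplane, vertical or not. An *estimator* is a map $E:\Omega_k\to\mathbb R^d$. It is a *$(C,m')$-approximation* if

$$\mathrm{ht}(P,n-m';E(P))\le C\cdot\mathrm{ht}(P,k)\tag{1}$$

for every $P\in\Omega_k$; the condition is empty when $m'=n$. A list of estimators is a $(C,m')$-approximation if, at every $P\in\Omega_k$, at least one member satisfies (1).

**Lemma 2.1** *The sets $G(P,t)$ are uniformly bounded when $t$ is bounded and $P$ ranges over a compact subset of $\Omega_k$. On $\Omega_k$, the infimum $\mathrm{ht}(P,k)$ is attained, positive and continuous.*

PROOF: No $k$ points lie on a vertical hyperplane, so the linear map taking $\theta$ to its fitted values at any $k$ points is injective. Its smallest singular value is continuous in $P$, which gives the first claim. Locally, $\mathrm{ht}(P,k)$ is therefore the minimum of a continuous function over a fixed compact set of parameters, so it is attained and continuous. If it were zero, $k$ points would lie on a hyperplane. □

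## 3. A CONTINUOUS ESTIMATOR

Fix $\varepsilon>0$, and let $E_\varepsilon(P)$ be the centroid of the region

$$G_P=G\bigl(P,(1+\varepsilon)\,\mathrm{ht}(P,k)\bigr).$$

This region is bounded, and it contains every optimal $\theta$ in its interior, so the centroid is well defined. The region need not be connected.

**Lemma 3.1** *The uniform probability measure on $G_P$ is continuous in $P\in\Omega_k$ with respect to total variation. The estimator $E_\varepsilon$ is continuous, invariant under permutations of the points, and regression-, scale- and affine-equivariant.*

PROOF: Let $P_\nu\to P$ in $\Omega_k$. By Lemma 2.1, the regions $G_{P_\nu}$ are uniformly bounded and the optimal heights converge. The indicator functions of the regions therefore converge at every $\theta$ outside the $2n$ hyperplanes $f_\theta(p_i)=\pm(1+\varepsilon)\,\mathrm{ht}(P,k)/2$. Dominated convergence gives both continuity claims. Each of the stated transformations acts on $G_P$ by an invertible affine map, and centroids commute with such maps. □

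**Theorem 3.2** *If $m<n/(d+1)$, then $E_\varepsilon$ is both a $(1+\varepsilon,\,(d+1)m)$-approximation and a $(2+2\varepsilon,\,dm)$-approximation.*

PROOF: Let $c=E_\varepsilon(P)$ and $t=(1+\varepsilon)\,\mathrm{ht}(P,k)/2$. By Carathéodory's theorem, $c$ lies in the convex hull $S$ of $d+1$ members of $G_P$. Each member has absolute residual at most $t$ on all but $m$ points. Hence at least $n-(d+1)m$ points have absolute residual at most $t$ throughout $S$. This proves the first claim.

Since $n-(d+1)m>0$, we can choose one such point $p$. Adding $\lambda$ to the intercept $\theta_d$ subtracts $\lambda$ from every residual, including that of $p$. The line through $c$ in the direction of the intercept therefore meets $S$ in a segment of length at most $2t$. Let $c'$ be the endpoint nearer to $c$. The residuals of $c$ and $c'$ differ by at most $t$ at every point.

The point $c'$ is not interior to $S$, so it is a convex combination of at most $d$ of the chosen members. Thus $c'$ has absolute residual at most $t$ on all but $dm$ points, and $c$ has absolute residual at most $2t$ on the same points. □

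**Corollary 3.3** *For $P\in\Omega_k$, we can compute $E_\varepsilon(P)$ in $O(n^d\log n)$ time with high probability.*

PROOF: The algorithm of [8, Corollary 3.2] computes $\mathrm{ht}(P,k)$ within this bound. The region $G_P$ consists of the points of depth at least $k$ in an arrangement of $n$ slabs in parameter space. We construct the arrangement in $O(n^d)$ time [5], find the depths by traversing it, triangulate the cells of depth at least $k$, and sum the volumes and moments of the resulting $O(n^d)$ simplices. □

## 4. LISTS OF ESTIMATORS

The results of this section hold for every $k>d$, including the median.

### 4.1 No Extra Outliers

Our first bound adapts the standard dimension bound for the Schwarz genus [14].

**Theorem 4.1** *For every $C>1$, some list of $dn+1$ continuous estimators is a $(C,m)$-approximation.*

PROOF: By Lemma 2.1, the sets $U_\theta=\{P:\mathrm{ht}(P,k;\theta)<C\cdot\mathrm{ht}(P,k)\}$ form an open cover of $\Omega_k\subset\mathbb R^{dn}$. Take a locally finite triangulation of $\Omega_k$ so fine that the open star of each simplex $\omega$ lies in some $U_{\theta(\omega)}$. In the barycentric subdivision, let $\lambda_\omega(P)$ be the coordinate of $P$ at the barycenter of $\omega$. For $0\le j\le dn$, define the continuous estimator

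$$E_j(P)=\sum_{\dim\omega=j}\min\{1,(dn+1)\lambda_\omega(P)\}\,\theta(\omega).$$

At most one term of each sum is nonzero. For every $P$, some $\omega$ has $\lambda_\omega(P)\ge1/(dn+1)$. Then $P$ lies in the open star of $\omega$, and $E_{\dim\omega}(P)=\theta(\omega)$ satisfies (1). □

### 4.2 A Few Extra Outliers

We use a continuous version of the recursive construction of weak $\varepsilon$-nets by Alon, Bárány, Füredi and Kleitman [1].

**Lemma 4.2** *For fixed $j\ge0$ and any $0<\gamma\le1$, there are $(2/\gamma)^{O(1)}$ maps $w_i$ from absolutely continuous probability measures on $\mathbb R^j$ to $\mathbb R^j$, continuous under weak convergence, such that every convex set $X$ with $\mu(X)\ge\gamma$ contains some $w_i(\mu)$.*

PROOF: We use induction on $j$; the case $j=0$ is trivial. Let $J=\lceil8/\gamma\rceil$, and let $Q$ be the quantile function of the last coordinate under $\mu$. For $2\le i\le J-1$, let $z_i$ be the average of $Q$ over $[(i-1)/J,\,i/J]$, and let $H_i$ be the hyperplane $x_j=z_i$. Weak convergence implies almost-everywhere convergence of quantile functions, boundedly on compact subintervals of $(0,1)$. Thus $z_i$ is continuous in $\mu$.

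The mass below $H_i$ lies between $(i-1)/J$ and $i/J$. The hyperplanes therefore cut space into pieces of mass at most $2/J\le\gamma/4$, and for some $i$, the set $X$ has mass at least $\gamma/4$ on each side of $H_i$.

Draw $u$ and $v$ independently from $\mu$, conditioned to lie below and above $H_i$ respectively. Let $\mu_i$ be the distribution of the point where the segment $uv$ crosses $H_i$. It is absolutely continuous on $H_i\cong\mathbb R^{j-1}$, because once $v$ and the last coordinate of $u$ are fixed, the crossing point is a homothetic image of the other coordinates of $u$. It is weakly continuous in $\mu$, because $\mu(H_i)=0$ and the crossing point is continuous in $u$, $v$ and $z_i$.

For the index $i$ found above, convexity gives $\mu_i(X\cap H_i)\ge\gamma^2/16$. We apply the inductive hypothesis with this parameter to every $\mu_i$. □

**Theorem 4.3** *For every $C>1$ and every integer $1\le a<k$, some list of $(2n/a)^{O(1)}$ continuous estimators is a $(C,m+a)$-approximation. The exponent depends only on $d$.*

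PROOF: Take $\varepsilon=C-1$, and let $\mu_P$ be the uniform measure on $G_P$. For $\theta\in G_P$, let $I(\theta)$ be the set of indices of the points in the slab of height $C\cdot\mathrm{ht}(P,k)$ centered on $\theta$. Then $|I(\theta)|\ge k$.

Haussler [9] proved that a family of subsets of an $n$-element set, with VC dimension at most $D$ and pairwise Hamming distances greater than $g$, has at most $e(D+1)(2en/g)^D$ members. The VC dimension of slabs is bounded in terms of $d$. Taking a maximal such family with $g=a/(d+1)$, we split $G_P$ into $(2n/a)^{O(1)}$ classes. Within each class, every $I(\theta)$ is within distance $g$ of one fixed set $I$ of size at least $k$.

Some class has $\mu_P$-measure at least $\gamma=(2n/a)^{-O(1)}$, where $\gamma$ does not depend on $P$. By Carathéodory's theorem, every $\theta$ in the convex hull of this class has at least $|I|-(d+1)g\ge k-a$ points in its slab. By Lemma 4.2, the hull contains some $w_i(\mu_P)$. By Lemma 3.1, each map $P\mapsto w_i(\mu_P)$ is continuous. □

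## 5. HARDNESS RESULTS

Each lower bound uses a family of data sets $P(s)$ indexed by the simplex

$$\Delta=\{s\in\mathbb R^r: s_i\ge0,\ \textstyle\sum_i s_i=1\}.$$

We write $\sigma_i(s)=\max\{0,1-rs_i\}$. This function equals $1$ exactly when $s_i=0$, and it vanishes whenever $s_i$ is a largest coordinate of $s$. Our topological tool is the KKM lemma [11]: *if $F_1,\dots,F_r\subseteq\Delta$ are closed, and every $s\in\Delta$ lies in some $F_j$ with $s_j>0$, then the sets $F_j$ have a common point.*

Each family has $r$ disjoint *blocks* $B_1,\dots,B_r$ of points. Given an integer $N$ and a tolerance $\tau>0$, we say that $\theta$ *loses* a block if fewer than $N$ of its points satisfy $|f_\theta(p)|<\tau$.

**Lemma 5.1** *Let $P:\Delta\to\Omega_k$ be continuous. Suppose that for every $s$ we have $C\cdot\mathrm{ht}(P(s),k)<2\tau$, and every $\theta$ loses some block $B_j$ with $s_j>0$. Then every $(C,m')$-approximation that is continuous along the family has $m'\ge\sum_j|B_j|-r(N-1)$.*

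PROOF: Let $F_j$ be the set of $s$ at which $E(P(s))$ loses $B_j$. This set is closed, so the KKM lemma gives an $s$ at which all blocks are lost. There, the slab in (1) contains at most $N-1$ points of each block. □

We build the blocks from *clouds*. A cloud with *anchors* $u_1,\dots,u_q\in\mathbb R^d$ and *thickness* $\delta>0$ consists of points

$$p=\sum_{\alpha=1}^q c_{p,\alpha}u_\alpha+\delta\xi_p,\qquad\sum_\alpha c_{p,\alpha}=1 .$$

The coefficient vectors $(c_p,\xi_p)\in\mathbb R^{q+d}$ are chosen generically, once and for all. In particular, any $q+d$ of them are linearly independent. When the anchors move, the cloud moves with them.

**Lemma 5.2** *There is a constant $K$, depending only on the coefficient vectors, with the following property. If an affine function $f$ satisfies $|f|\le\tau$ at $q+d$ points of a cloud, then $|f|\le K\tau$ at every anchor. Moreover, no hyperplane contains $q+d$ points of a cloud.*

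PROOF: We have $f(p)=\sum_\alpha c_{p,\alpha}f(u_\alpha)+\langle\xi_p,\delta\nabla f\rangle$. Any $q+d$ of these equations form an invertible linear system in the values $f(u_\alpha)$ and the entries of $\delta\nabla f$. There are finitely many such systems, which gives $K$. If $f$ vanishes at $q+d$ points, then $\nabla f=0$. □

A *frame* consists of $r$ groups of $q$ anchors, each anchor a continuous function of $s\in\Delta$, with the following properties.

* **(F1)** For every $s$, some non-vertical hyperplane contains all anchors of all groups but one. The slopes of these hyperplanes are bounded independently of $s$.
* **(F2)** There is $\kappa>0$ such that for every $s$ and every $\theta$, some group $j$ with $s_j>0$ has an anchor $u$ with $|f_\theta(u)|\ge\kappa$.

The frame is *pinned* if the hyperplanes in (F1) can be chosen through the origin.

**Lemma 5.3** *Suppose a frame exists, $k>r(q+d-1)+d$, and either $n\le rm$ or the frame is pinned. Then for every $C$, every continuous $(C,m')$-approximation has*

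$$m'\ge\min\{n,rm\}-r(q+d-1).$$

PROOF: Let $B_j$ be a cloud on the $j$th group of anchors. If $n\le rm$, distribute all $n$ points among the blocks, at most $m$ to each. Otherwise give each block $m$ points, and put the remaining points in a cloud whose only anchor is the origin. All clouds have thickness $\delta$. By Lemma 5.2, every hyperplane contains at most $r(q+d-1)+d$ points, so $P(s)\in\Omega_k$.

Set $N=q+d$, and choose $\tau$ with $K\tau<\kappa$. By (F2) and Lemma 5.2, every $\theta$ loses some block $B_j$ with $s_j>0$. By (F1), all points outside one block have residual $O(\delta)$ from a single hyperplane, uniformly in $s$. Hence $C\cdot\mathrm{ht}(P(s),k)<2\tau$ for small $\delta$, and Lemma 5.1 applies. □

### 5.1 Arbitrary Factors

The second case below borrows the layout of [8, Theorem 5.7], with a heavy cluster at the origin and other points on a vertical hyperplane.

**Theorem 5.4** *Let $k>\beta$ and $C\ge1$. Every continuous $(C,m')$-approximation has $m'\ge n-\beta$ if $m\ge n/(d+1)$, and $m'\ge dm-\beta$ otherwise.*

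PROOF: Let $T$ be a simplex with vertices $v_1,\dots,v_r$ that contains a vertical segment, but has no facet containing one. In the first case, take $r=d+1$, so that $T$ is full-dimensional. In the second, take $r=d$ and place $T$ in the vertical hyperplane $x_1=1$. The $j$th group consists of the $q=r$ anchors

$$v_j+\sigma_i(s)\,(v_i-v_j),\qquad i=1,\dots,r.\tag{2}$$

If $s_i$ is a largest coordinate, then $\sigma_i(s)=0$, so all anchors of the groups $j\ne i$ lie on the facet opposite $v_i$. In the first case this facet spans a non-vertical hyperplane. In the second case it does so together with the origin. Thus (F1) holds, and the second frame is pinned.

A group $j$ with $s_j>0$ includes $v_j$, and also every $v_i$ with $s_i=0$. Together, these groups include all vertices of $T$. If $T$ contains a vertical segment of length $2\kappa$, then every $\theta$ has absolute residual at least $\kappa$ at one of its endpoints, and hence at some vertex. Thus (F2) holds.

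In both cases $r(q+d-1)+d\le\beta$, so Lemma 5.3 completes the proof. □

### 5.2 Factors Below Two

The second half of Theorem 3.2 saves $m$ outliers by doubling the height. No smaller factor achieves this.

**Theorem 5.5** *Let $k>\beta$, $m<n/(d+1)$ and $1\le C<2$. Every continuous $(C,m')$-approximation has $m'\ge(d+1)m-\beta$.*

PROOF: Set $r=q=d+1$ and $N=q+d$, and fix $\tau$ with $C<\tau<2$. We use $d+1$ blocks of $m$ points each. The remaining points form a cloud with a single anchor. Fix the coefficient vectors, and choose $Y\ge1$ with $2Y>K\tau$.

Let $T$ be a full-dimensional simplex with no vertical facet, whose longest vertical segment has length $4$. Put $\rho(s)=r\min_is_i$. Let $T(s)$, with vertices $v_j(s)$, be $T$ stretched vertically by a factor in $[1,Y]$ that depends continuously on $s$. The factor is $1$ when $\rho\ge1/2$, and $Y$ when $\rho\le1/4$.

The anchors of $B_j$ are given by (2), using the vertices $v_j(s)$ and replacing $\sigma_i$ by $\max\{0,1-4\rho\}\,\sigma_i$. The anchor of the remaining cloud is the point of $T(s)$ whose $i$th barycentric coordinate is proportional to

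$$\max_js_j-s_i+\max\{0,\rho-\tfrac12\}.$$

These numbers never all vanish, so this anchor moves continuously. By Lemma 5.2, every hyperplane contains at most $2d(d+1)+d=\beta$ points, so $P(s)\in\Omega_k$.

We first bound the optimal height.

* If $\rho\le1/2$, let $s_i$ be a largest coordinate. The facet opposite $v_i(s)$ contains the anchors of every cloud except $B_i$.
* If $\rho\ge1/2$, then $T(s)=T$ and all anchors of $B_j$ equal $v_j$. The remaining anchor is within vertical distance $2$ of some facet. A slab of height $2$ bounded by that facet contains the anchors of every cloud except one block.

Thus $\mathrm{ht}(P(s),k)\le2+O(\delta)$, and $C\cdot\mathrm{ht}(P(s),k)<2\tau$ for small $\delta$.

Now fix any $\theta$, and let $R=\max_j|f_\theta(v_j(s))|$.

* If $\rho\le1/4$, then $R\ge2Y>K\tau$. The anchors of the blocks with $s_j>0$ include every vertex: either $\rho>0$ and all $s_j$ are positive, or $\rho=0$ and we argue as in Theorem 5.4. By Lemma 5.2, one of these blocks is lost.
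* If $\rho\ge1/4$, then all $s_j$ are positive, all anchors of $B_j$ equal $v_j(s)$, and $R\ge2$. The simplices $T(s)$ form a compact nondegenerate family, so $\|\nabla f_\theta\|=O(R)$ uniformly. In the block whose vertex attains $R$, every point has absolute residual at least $R(1-O(\delta))$. This exceeds $\tau$ for small $\delta$, so the block is lost.

Lemma 5.1 now gives $m'\ge(d+1)m-2d(d+1)$. □

Theorem 1.1 follows from Lemma 3.1 and Theorems 3.2, 5.4 and 5.5. The lower bounds need continuity only at data sets with at most $\beta$ points on any hyperplane. We leave open the boundary case $C=2$ for $m<n/(d+1)$.

### 5.3 Fixed Designs

The families above move the explanatory variables. In high dimensions, moving only the responses already creates an obstruction.

**Theorem 5.6** *Let $r\ge3$, $d\ge(r-2)2^{r-1}+2$ and $k>(2r+1)d$. For every $C\ge1$, there is a design in general position on which every $(C,m')$-approximation that is continuous in the responses has $m'\ge\min\{n,rm\}-2rd$.*

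PROOF: For each nonempty $A\subseteq\{1,\dots,r\}$ and each $j\in A$, choose a vector $x_{j,A}\in\mathbb R^{d-1}$, so that the relations $\sum_{j\in A}x_{j,A}=0$ generate all linear dependencies among these vectors. This requires $\sum_A(|A|-1)=(r-2)2^{r-1}+1$ dimensions, which are available. Define

$$z_A(s)=\max\Bigl\{0,\ \min_{j\in A}s_j-\max_{j\notin A}s_j\Bigr\},$$

where an empty maximum is zero. The $j$th group of anchors consists of the origin and the points $u_{j,A}=(x_{j,A},\,z_A(s)/|A|)$ for $A\ni j$. Thus $q=2^{r-1}+1$ and $q+d-1<2d$.

Let $s_i$ be a largest coordinate. We seek a linear function $\ell$ with $\ell(x_{j,A})=z_A(s)/|A|$ whenever $j\in A$ and $j\ne i$. The only dependencies among these vectors come from sets $A$ not containing $i$, and for those sets $z_A(s)=0$. So $\ell$ exists, and the solution of minimum norm is bounded independently of $s$. Its graph proves (F1) and shows that the frame is pinned.

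Next, sort the coordinates of $s$ in decreasing order. The values $z_A(s)$ on the $r$ initial segments sum to $\max_js_j\ge1/r$, so some $A$ has $z_A(s)\ge1/r^2$. Every $j\in A$ has $s_j>0$, and for every $\theta$,

$$\sum_{j\in A}\bigl(f_\theta(u_{j,A})-f_\theta(0)\bigr)=z_A(s).$$

Thus (F2) holds with $\kappa=1/(2r^3)$.

Apply the proof of Lemma 5.3. The anchors move only vertically, so all the sets $P(s)$ have the same design, and continuity in the responses suffices for Lemma 5.1. The orientation determinant of any $d$ design points is a polynomial in $\delta$, with nonzero leading coefficient because the $\xi_p$ are generic. Hence the design is in general position for small $\delta>0$. □

For example, if $d\ge6$, $k>7d$ and $m\ge n/3$, no estimator continuous in the responses can guarantee more than $6d$ points with a factor $C$ independent of the design. When $m$ is large and $m/n$ is small, the best outlier factor for fixed designs lies between $\Omega(\log d)$ and $d$. We do not know its order of growth.

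### 5.4 Lists

**Theorem 5.7** *Let $C\ge1$, and let $0\le a<k$ be an integer. Every list of continuous estimators that is a $(C,m+a)$-approximation has at least*

$$r=\left\lfloor\frac{\min\{m,\ k-2d\}}{a+d+2}\right\rfloor$$

*members.*

PROOF: We may assume $r\ge2$. Put $b=a+d+2$ and let $0<\delta<1$. The set $P(s)$ has three parts.

1. There are $k-b$ fixed points in the flat $Z=\{x_1=x_d=0\}$, at most $d-2$ of them in any proper subflat. When $d=2$, they all coincide with the origin.
2. There are $r$ blocks on the vertical line $\Lambda$ through $e_1$. The points of $B_j$ have responses $j+(\delta+\sigma_j(s))\,i/(4b)$ for $i=1,\dots,b$.
3. The remaining points are fixed, with no $d+1$ on a hyperplane.

A hyperplane not containing $\Lambda$ contains at most $(k-b)+1+d<k$ points. A hyperplane containing $\Lambda$ cannot contain $Z$, so it contains at most $(d-2)+rb+d<k$ points. Thus $P(s)\in\Omega_k$. If $s_j$ is a largest coordinate, the hyperplane $x_d=jx_1$ contains $Z$ and is within vertical distance $\delta$ of every point of $B_j$. Hence $\mathrm{ht}(P(s),k)\le2\delta$.

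Choose $\tau<1/(8b)$ so that no hyperplane is within distance $\tau$ of $d+1$ points of the third part, and then choose $\delta<\tau/C$. For each $s$, some member of the list has absolute residual less than $\tau$ at $k-a$ points. At least $(k-a)-(k-b)-d=2$ of them lie on $\Lambda$. These two points are less than $1/(4b)$ apart, so they belong to one block $B_j$ with $\sigma_j(s)<1$, that is, with $s_j>0$.

Let $F_j$ be the closed set of $s$ at which some member of the list crosses $\Lambda$ at a height in $[j-\frac18,\,j+\frac58]$. We have shown that these sets satisfy the hypothesis of the KKM lemma. At a common point, the list crosses $\Lambda$ in $r$ disjoint intervals, so it has at least $r$ members. □

Together with Theorem 4.1, this settles the case of the median with no extra outliers.

**Corollary 5.8** *For fixed $d\ge2$ and $C>1$, and $k=\lceil n/2\rceil$, the shortest list of continuous estimators that is a $(C,m)$-approximation has $\Theta(n)$ members.*

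## References

[1] N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput.* 1:189–200, 1992.

[2] N. Amenta, M. Bern, D. Eppstein, and S.-H. Teng. Regression depth and center points. *Discrete Comput. Geom.* 23:305–323, 2000.

[3] P. L. Davies. Aspects of robust linear regression. *Ann. Statist.* 21:1843–1899, 1993.

[4] S. Durocher and D. Kirkpatrick. The Steiner centre of a set of points: Stability, eccentricity, and applications to mobile facility location. *Internat. J. Comput. Geom. Appl.* 16:345–371, 2006.

[5] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15:341–363, 1986.

[6] S. P. Ellis. Instability of least squares, least absolute deviation and least median of squares linear regression. *Statist. Sci.* 13:337–350, 1998.

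[7] S. P. Ellis. Singularity of data analytic operations. arXiv:1307.7624, 2013.

[8] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Proc. 20th Annu. ACM Sympos. Comput. Geom.*, 2004.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69:217–232, 1995.

[10] T. P. Hettmansperger and S. J. Sheather. A cautionary note on the method of least median squares. *Amer. Statist.* 46:79–83, 1992.

[11] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14:132–137, 1929.

[12] W. Meulemans, K. Verbeek, and J. Wulms. Stability analysis of kinetic orientation-based shape descriptors. arXiv:1903.11445, 2019.

[13] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.* 79:871–880, 1984.

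[14] A. S. Schwarz. The genus of a fiber space. *Amer. Math. Soc. Transl. Ser. 2* 55:49–140, 1966.

[15] A. F. Siegel. Robust regression using repeated medians. *Biometrika* 69:242–244, 1982.

[16] S. Smale. On the topology of algorithms, I. *J. Complexity* 3:81–89, 1987.
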